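# The Sample Complexity of Optimizing over Latent Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random objects are needed to estimate, within $\varepsilon$, the optimum of a dense problem whose unknown is a labeling of the $s$-tuples of objects. For $s=1$, the case of Max-Cut and dense constraint satisfaction, the answer was recently shown to be $\Theta(\varepsilon^{-2})$. For $s\ge2$ the general bounds known to us are iterated exponentials. We prove that for binary relations the answer is $\varepsilon^{-4}$, up to logarithmic factors. For every $s$ it is polynomial, with an exponent between $2^s$ and $2^{s+1}$, and with $q$ labels the exponent of $\log q$ is exactly $2^s$. The lower bounds hold for every estimator. As an application, every tester for a property of dense graphs or hypergraphs, even a nondeterministic one, yields a distance estimator at polynomial cost.

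## 1 Introduction

Many learning problems on relational data fit a latent relation: a dissimilarity that explains triplet comparisons, the hidden predicates of a Markov logic network, or a corrected version of an observed graph. To find out how good a fit is possible, one can solve the problem on a random subset of the objects. The result is optimistic, because a relation of arity $s$ on $n$ objects has $n^s$ free parameters. We ask how large $n$ must be for this optimism to fall below $\varepsilon$, and whether another estimator can do better.

Most of the literature treats labels on single objects. Alon *et al.* [1] showed that $\tilde O(\varepsilon^{-4})$ objects suffice for Boolean constraint satisfaction. Bei and Wu [2] obtained the optimal $O(\varepsilon^{-2})$ for constant alphabets; see also Bender and Krauthgamer [3] for Max-Cut. Bernasconi *et al.* [4] treat constraints on many variables and large alphabets, again with one label per object.

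## 2 Preliminaries

Labels on pairs and longer tuples have been studied under the name of *nondeterministic testing*. Lovász and Vesztergombi [5] proved for graphs that a bounded sample suffices, with no explicit bound. Gishboliner and Shapira [6] gave a tower-type bound. Karpinski and Markó reduced it to a triple exponential for graphs [7], and obtained a tower of height linear in the uniformity for hypergraphs [8]. These works leave open whether the cost is polynomial. We also know of no earlier lower bound showing that a larger arity of the labels raises the exponent of $1/\varepsilon$.

**Definition 1 (Relational optimization).** Let $r\ge s\ge1$ and $q\ge2$. An *$(r,s,q)$-instance* on a set $V$ of $N$ objects assigns to each tuple $v\in V^r$ of distinct objects a payoff $W_v:[q]^{[r]^s}\to[0,1]$. A *labeling* is a map $a:V^s\to[q]$, and $a\circ v$ is the labeling of $[r]^s$ that it induces through $v$. We set
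$$\mathrm{OPT}(V)=\max_a\ \mathbf E_v\,W_v(a\circ v),$$
where $v$ is a uniform tuple of distinct objects. For $S\subseteq V$, $\mathrm{OPT}(S)$ is the optimum of the instance induced on $S$.

Tuples with repeated entries carry labels too, so relations of lower arity are included.

**Definition 2 (Estimator).** An *estimator with $n$ samples* sees the instance induced on a uniformly random $n$-subset $S\subseteq V$. It has *accuracy $\varepsilon$* if, on every instance with $N\ge n$, its output is within $\varepsilon$ of $\mathrm{OPT}(V)$ with probability at least $2/3$.

## 3 The estimator

Our upper bounds concern the plain estimator $\mathrm{OPT}(S)$. The first holds for every arity.

**Theorem 1.** *For every $s$ there is $C_s$ with the following property. If $0<\varepsilon<1$ and*
$$n\ \ge\ \big(C_s\,r^{s+1}\,\varepsilon^{-2}\log q\big)^{2^s},$$
*then $\mathbf E|\mathrm{OPT}(S)-\mathrm{OPT}(V)|\le\varepsilon$ for every $(r,s,q)$-instance.*

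For binary relations a different argument gives a better rate.

**Theorem 2.** *For every $(r,2,q)$-instance and $r\le n\le N$,*
$$\mathbf E|\mathrm{OPT}(S)-\mathrm{OPT}(V)|\le C_{r,q}\,n^{-1/4}.$$

This rate cannot be improved by a power of $n$, and the exponential growth of the exponent in Theorem 1 is necessary.

**Theorem 3.** *For every $s\ge1$ there are constants $q_s$ and $C$ such that the following hold.*

*(a) For all small $\varepsilon$, every estimator with accuracy $\varepsilon$ for $(s+1,s,q_s)$-instances needs at least $\varepsilon^{-2^s}/\log^C(1/\varepsilon)$ samples.*

*(b) For all large $q$, every estimator with accuracy $(\log\log q)^{-3}$ for $(s+1,s,q)$-instances needs at least $(\log q)^{2^s}/(\log\log q)^C$ samples.*

Hence, for fixed $r\ge3$ and $q\ge q_2$, the sample complexity of optimizing over binary relations is $\tilde\Theta(\varepsilon^{-4})$. Evaluating a given relation takes only $O(\varepsilon^{-2})$ objects. So, unlike in the case $s=1$, optimization costs polynomially more than evaluation. Part (b) matches Theorem 1 up to powers of $\log\log q$.

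## 4 Applications

Suppose that each triple $(i,j,k)$ comes with an answer to the question "is $i$ closer to $j$ than to $k$?". The best agreement achievable by a dissimilarity with $q$ levels is the optimum of a $(3,2,q)$-instance. By Theorem 2, $O_q(\varepsilon^{-4})$ objects determine it within $\varepsilon$, with no assumption on the answers.

The cut norm of an array $A:V^3\to[-1,1]$ with respect to pairs is
$$\max_{f,g,h:V^2\to\{\pm1\}}\mathbf E\,A(u,v,w)f(u,v)g(v,w)h(u,w).$$
After an affine rescaling this is a $(3,2,8)$-instance. Theorem 2 therefore gives a sampling lemma for this norm with error $O(n^{-1/4})$.

Our last application is to property testing. Fischer and Newman [9] proved that the distance to any testable graph property can be estimated. Gishboliner, Kushnir and Shapira [10] reduced the overhead to a double exponential. Theorem 1 makes it polynomial.

Fix a rule that turns a labeling $a$ into an $s$-uniform hypergraph $H(a)$, deciding each $s$-set from the labels of its orderings. Measure distances, between labelings or between hypergraphs, by the fraction of $s$-sets on which they differ.

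**Corollary 1.** *Let $\varepsilon\le1/2$. Let $\mathcal Q$ be a nonempty property of labelings that can be tested with proximity $\varepsilon$ from the labels on $m\ge s$ random objects. Then the distance of a hypergraph $G$ to $\mathcal P=\{H(a):a\in\mathcal Q\}$ can be estimated within $2\varepsilon$ from*
$$\big(C_s\,(m\log(1/\varepsilon))^{s+1}\varepsilon^{-2}\log q\big)^{2^s}$$
*random vertices. This covers ordinary testers, for which $\mathcal Q$ encodes $\mathcal P$ itself.*

*Proof.* Amplify the tester to error probability $\varepsilon$, using $r=O(m\log(1/\varepsilon))$ objects. Define $W_v(a\circ v)$ as its acceptance probability on $a\circ v$, multiplied by the fraction of $s$-sets inside $v$ on which $H(a)$ agrees with $G$.

Let $\delta$ be the distance from $G$ to $\mathcal P$. Some labeling in $\mathcal Q$ has value at least $1-\delta-\varepsilon$. A labeling that is $\varepsilon$-far from $\mathcal Q$ has value at most $\varepsilon$. For any other labeling, $H(a)$ is at distance at least $\delta-\varepsilon$ from $G$, so its value is at most $1-\delta+\varepsilon$. Thus $|\mathrm{OPT}(V)-(1-\delta)|\le\varepsilon$. Apply Theorem 1 with $\varepsilon/3$, and then Markov's inequality. ∎

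## 5 Limitations and conclusions

Optimization over relations has polynomial sample complexity at every fixed arity, and the exponent of $1/\varepsilon$ is $4$ for binary relations. For $s\ge3$ we determine that exponent only within a factor of two. Our hard instances use a large constant alphabet and specially built payoffs, so particular problems, such as those of Sec. 4, may be easier. Finally, the results concern samples and not running time.

## 6 Appendices

### 6.1 Preliminaries to the proofs

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the fact that $\sum_iI(X_i;Y)\le I((X_i)_i;Y)$ for independent $X_i$. Cauchy–Schwarz and the bound $\sum(\sqrt P-\sqrt Q)^2\le \mathrm{KL}(P\|Q)$ give
$$|\mathbf E_Pf-\mathbf E_Qf|\le\sqrt{2\,\mathrm{KL}(P\|Q)\,(\mathbf E_Pf^2+\mathbf E_Qf^2)}.\tag{1}$$

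It is convenient to sample with replacement. Put $W_v=0$ when $v$ has a repeated entry. A sequence $x\in V^n$ defines an instance on the index set $[n]$, in which a tuple $\iota$ of distinct indices has payoff $W_{x\circ\iota}$. Let $M_n$ be its expected optimum when $x_1,\dots,x_n$ are i.i.d. uniform, and let $M_\infty=\limsup_nM_n$.

**Lemma 1.** $\|\mathrm{OPT}(S)-\mathrm{OPT}(V)\|_{L^2}\le M_n-M_\infty+r^2/n+r/\sqrt n.$

*Proof.* Restricting an optimal labeling gives $\mathbf E\,\mathrm{OPT}(S)\ge\mathrm{OPT}(V)$.

Draw $x$, complete its set of values uniformly to an $n$-set $S$, and pull an optimal labeling of $S$ back to $[n]$. Given $S$, the tuple $(x_1,\dots,x_r)$ has distinct entries with probability at least $1-r^2/N$, and it is then uniform among such tuples in $S$. Hence $M_n\ge\mathbf E\,\mathrm{OPT}(S)-r^2/n$.

Next, $M_\infty\le\mathrm{OPT}(V)$. Take a labeled sequence that contains every object. For each tuple $v$ of distinct objects, let $w_v$ be the mean payoff of the index tuples $\iota$ with $x\circ\iota=v$. Choosing one random occurrence of each object gives a labeling of $V$ whose expected value is $\mathbf E_vw_v$. So $\mathbf E_vw_v\le\mathrm{OPT}(V)$. The value of the labeled sequence is $\sum_v\Pr_\iota[x\circ\iota=v]\,w_v$, and these probabilities tend to $N^{-r}$ almost surely. The claim follows.

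Finally, exchanging one object of $S$ changes $\mathrm{OPT}(S)$ by at most $r/n$. The Doob martingale of the successive draws therefore has increments at most $r/n$, and $\mathrm{Var}\,\mathrm{OPT}(S)\le r^2/n$. ∎

The lower bound uses two published results.

**Fact 1 (Spielman [11]).** *There is $\delta_0>0$ such that for every $\ell$ there is a systematic code $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^m$ with $m=O(\ell)$, relative distance at least $\delta_0$, and an encoding circuit of size $O(\ell)$.*

**Fact 2 (PCPs of proximity; Ben-Sasson and Sudan [12], Dinur [13]).** *For every $\delta>0$ there is $c>0$ such that every Boolean circuit of size $m$ has the following nonadaptive randomized test. The test reads $O(1)$ bits of an input $w$ and of a proof of length $m\,\mathrm{polylog}\,m$. If the circuit accepts $w$, some proof makes the test accept always. If $w$ is at relative distance at least $\delta$ from every accepted input, the test rejects with probability at least $c$ for every proof.*

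### 6.2 Proof of Theorem 1

We condition on a few sampled points to make labels nearly independent. For labels on single objects this is the pinning method of [14, 15, 16]. Ishigami [17] used random samples in a related way to regularize hypergraphs. We remove one arity at a time and track the entropy of the remaining labels.

Fix $\eta\in(0,1]$ and put $\lambda=r^{s+1}/\eta^2$. A *$k$-array on $n$ points* consists of i.i.d. uniform $x_1,\dots,x_n\in V$ and finite-valued random labels $a_u$. There is one label for each tuple $u$ of at most $k$ distinct indices, including the empty tuple. The joint law must be invariant under permutations of $[n]$.

For a set $e$, let $a_e$ collect the labels of its orderings. For $A\subseteq[n]$, let $Z(A)$ collect $(x_i)_{i\in A}$ and all $a_e$ with $e\subseteq A$. The array is *$\beta$-bounded* if
$$H(a_e)\le\beta^{2^{k-|e|}}/\lambda\quad(1\le|e|\le k),\qquad I(a_\emptyset;x)\le\beta^{2^k}/\lambda.$$

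**Lemma 2 (Extension).** *Let $0\le k\le s$, $\beta\ge\lambda$ and $n\ge(3\beta)^{2^k}$. Take a $\beta$-bounded $k$-array on $n$ points. For every $n'\ge r$ there is a $k$-array on $n'$ points, with the same label sets, such that the two laws of $Z([r])$ are within total variation $(k+1)\eta$.*

*Proof.* We use induction on $k$. For $k=0$, take $\lfloor n/r\rfloor\ge\beta/r$ disjoint blocks of $r$ indices. Their independence gives $I(a_\emptyset;x_1,\dots,x_r)\le r/\lambda\le\eta^2$. By Pinsker's inequality it suffices to draw $a_\emptyset$ independently of the points.

Let $k\ge1$. For a $k$-set $e$ and a disjoint $t$-set $P$, let $h(t)$ be the entropy of $a_e$ given all the rest of $Z(e\cup P)$. By exchangeability it depends only on $t$. It is nonincreasing and lies in $[0,\beta/\lambda]$. Since $\lfloor\beta/r\rfloor\ge\beta/(2r)$, some multiple $t\le\beta-r$ of $r$ satisfies
$$h(t)-h(t+r)\le2r/\lambda.\tag{2}$$

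Let $P$ consist of the last $t$ indices. We define a $(k-1)$-array $a'$ on the other $n-t$ points. Its label $a'_u$ lists the original labels of all tuples obtained by inserting zero or more elements of $P$ into $u$. In $a'_\emptyset$ we also include $x_P$. Write $Z'$ for the restrictions of this array. For a $k$-set $e$, $Z'(e)$ is exactly $Z(e\cup P)$ with $a_e$ removed.

For $1\le j=|e|\le k-1$, subadditivity and the inequality $i+2^{m-i}\le2^m$, valid for $0\le i\le m$, give
$$H(a'_e)\le\frac1\lambda\sum_{i=0}^{k-j}\frac{\beta^i}{i!}\,\beta^{2^{k-j-i}}\le\frac{2.8\,\beta^{2^{k-j}}}{\lambda}.$$
Because $x_P$ is independent of the other points,
$$I(a'_\emptyset;x_{[n-t]})\le I(a_\emptyset;x)+\sum_{f\subseteq P,\ 1\le|f|\le k}H(a_f),$$
which obeys the same bound with $j=0$. So $a'$ is $\beta'$-bounded with $\beta'=2.8\beta^2$. Moreover $t\le\beta-1\le0.6\beta^2$, so $n-t\ge(3\beta')^{2^{k-1}}$. By induction, $a'$ has an extension to $n'$ points with error $k\eta$.

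In this extension, read off the labels $a_u$ with $|u|<k$ from $a'_u$. Then, independently for each $k$-set $e$, order $e$ uniformly at random and draw $a_e$ from its original conditional law given $Z'(e)$. Use any fixed law where the conditional law is undefined. The resulting array is exchangeable.

Suppose we applied this sampling step to the original $Z'([r])$. The random orderings would not matter, by exchangeability. The divergence of the true joint law from the resulting one would be
$$\sum_{e}H(a_e\mid Z'(e))-H\big((a_e)_e\mid Z'([r])\big)\le\binom rk\big(h(t)-h(t+r-k)\big)\le2\eta^2,$$
where $e$ ranges over the $k$-subsets of $[r]$. The first inequality is the chain rule, followed by conditioning each $a_e$ on all the rest of $Z([r]\cup P)$. The second is (2). So this step costs at most $\eta$ in total variation. Replacing the original $Z'([r])$ by its extension costs at most $k\eta$ more. ∎

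Now draw $x$ and choose an optimal labeling of $[n]^s$ uniformly at random. Store the label of each $s$-tuple in $a_u$, where $u$ lists its distinct entries in order of first appearance. This is an $s$-array, and it is $\beta$-bounded with $\beta=2\lambda s^s\log q$. Conversely, any array with these label sets defines a labeling. By exchangeability, the expected value of that labeling is the mean of a fixed $[0,1]$-valued function of $Z([r])$.

If $n\ge(3\beta)^{2^s}$, Lemma 2 thus gives $M_{n'}\ge M_n-(s+1)\eta$ for all $n'\ge r$. Take $\eta=\varepsilon/(2s+2)$. For large enough $C_s$ we have both $n\ge(3\beta)^{2^s}$ and $r^2/n+r/\sqrt n\le\varepsilon/2$. Lemma 1 completes the proof. ∎

### 6.3 Proof of Theorem 2

Constants in this section depend on $r$ and $q$. As in the cavity method, we add one point at a time.

Let $\theta=(x,a)$ be a labeled sequence and let $z\in V$. Append $z$ as a new point. Define $\Phi(z;\theta)$ as the largest mean payoff of the $r$-tuples containing the new point, over all choices of the labels that involve it.

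From now on $x$ is i.i.d. of length $n$, $a$ is uniform among its optimal labelings, and $x_0$ is an independent uniform object. Put
$$G_n=M_n-\mathbf E\,\Phi(x_0;\theta).$$
A fraction $r/(n+1)$ of the tuples contain the new point, so
$$M_n-M_{n+1}\le\frac{r}{n+1}\,G_n.\tag{3}$$
A bound $G_n=O(n^{-\alpha})$ with $\alpha>0$ therefore sums to $M_n-M_\infty=O(n^{-\alpha})$.

We first need the case $s=1$. Its rate is that of Bei and Wu [2]. We give a short proof of the form we use.

**Lemma 3.** *For $(r,1,q)$-instances, $\|\mathrm{OPT}(S)-\mathrm{OPT}(V)\|_{L^2}\le Cn^{-1/2}$.*

*Proof.* Let $K=n(n-1)\cdots(n-r+2)$. Then
$$\Phi(z;\theta)=\max_{c\in[q]}\frac1K\sum_\iota w_c(z;x\circ\iota,a\circ\iota).$$
Here $\iota$ ranges over the $(r-1)$-tuples of distinct indices, and $w_c\in[0,1]$ is the mean payoff over the $r$ ways of inserting $z$ with label $c$. Choosing $c=a(i)$ shows that $\frac1n\sum_i\Phi(x_i;\theta)$ is at least the value of $\theta$ minus $r/n$. With an independent copy $x'$ of $x$, we obtain
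$$G_n\le\frac rn+\mathbf E\,\frac1n\sum_i\big(\Phi(x_i;\theta)-\Phi(x_i';\theta)\big).$$

Let $\tilde x=(x,x')$. Let $\mathcal H_c$ consist of the functions
$$\sum_{\iota\in[2n]^{r-1}}\ \sum_{\alpha\in[q]^{r-1}}g(\iota,\alpha)\,w_c(\,\cdot\,;\tilde x\circ\iota,\alpha),\qquad0\le g\le1/K.$$
Product coefficients are thus replaced by arbitrary tensors, as in the joint Rademacher bound of [18]. The function $\Phi(\cdot\,;\theta)$ has the form $\max_ch_c$ with $h_c\in\mathcal H_c$.

These classes do not change when $x_i$ and $x_i'$ are swapped. Symmetrization therefore bounds the expectation above by twice the expected Rademacher average of $\{\max_ch_c\}$. This average is at most the sum of the Rademacher averages of the classes $\mathcal H_c$ [19, Lemma 9.1]. For independent signs $\sigma_i$ and numbers $w_i\in[0,1]$ we have $\mathbf E|\frac1n\sum_i\sigma_iw_i|\le n^{-1/2}$. So each of these averages is at most $(2nq)^{r-1}/(K\sqrt n)$. Hence $G_n=O(n^{-1/2})$, and we apply (3) and Lemma 1. ∎

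Now let $s=2$, and call the new point $0$. Its labels are $a(0,0)\in[q]$ and, for each old index $i$, the pair $(a(0,i),a(i,0))$. Once $z$, $\theta$ and $a(0,0)$ are fixed, optimizing these pairs is an $(r-1,1,q^2)$-instance on the indices of $\theta$. Apply Lemma 3 to each of the $q$ values of $a(0,0)$. For any fixed labeled sequence $\theta'$, any $z$, and a random set $T$ of $m\ge r$ of its indices, this gives
$$\|\Phi(z;\theta'|_T)-\Phi(z;\theta')\|_{L^2}\le Cm^{-1/2}.\tag{4}$$

Let $\theta_m$ be the restriction of $\theta$ to $\{2,\dots,m+1\}$. By exchangeability and (4), for $z\in\{x_0,x_1\}$ and $r\le m\le m'\le n-1$,
$$\|\Phi(z;\theta_m)-\Phi(z;\theta_{m'})\|_{L^2}\le Cm^{-1/2}.\tag{5}$$
In the same way, $\|\Phi(x_0;\theta_m)-\Phi(x_0;\theta)\|_{L^2}\le Cm^{-1/2}$. The tuples that contain index $1$ have expected mean payoff $M_n$, so $M_n\le\mathbf E\,\Phi(x_1;\theta_{n-1})$. Therefore
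$$G_n\le\mathbf E\big[\Phi(x_1;\theta_m)-\Phi(x_0;\theta_m)\big]+2Cm^{-1/2}.\tag{6}$$

Consider the $n-m$ points outside $\theta_m$. They are independent of each other and of the points of $\theta_m$, and each has the same joint law with $\theta_m$. The labels of $\theta_m$ have entropy at most $m^2\log q$. Hence
$$\mathrm{KL}\big((x_1,\theta_m)\,\|\,(x_0,\theta_m)\big)=I(x_1;\theta_m)\le\frac{m^2\log q}{n-m}.\tag{7}$$

We finish by chaining this information bound, in the manner of Asadi *et al.* [20]. We may assume $n\ge4r^2$. Let $m_j=2^jr$, and let $J$ be the largest index with $m_J\le\sqrt n$. Put
$$f_0(z)=\Phi(z;\theta_{m_0}),\qquad f_j(z)=\Phi(z;\theta_{m_j})-\Phi(z;\theta_{m_{j-1}}).$$
Each $f_j(z)$ is a function of $(z,\theta_{m_j})$. Its $L^2$ norm is $O(m_j^{-1/2})$ at both $z=x_0$ and $z=x_1$, by (5) for $j\ge1$ and trivially for $j=0$. By (1) and (7),
$$|\mathbf Ef_j(x_1)-\mathbf Ef_j(x_0)|\le C'\frac{m_j}{\sqrt n}\,m_j^{-1/2}=C'\sqrt{m_j/n}.$$
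These terms sum to $O(n^{-1/4})$. Taking $m=m_J$ in (6) gives $G_n=O(n^{-1/4})$. Equation (3) and Lemma 1 complete the proof. ∎

### 6.4 Proof of Theorem 3

We start from a problem whose unknown is a single string of $D$ bits, and which needs $D$ samples. Each additional unit of arity then lets us take roughly a square root of the length of the strings.

A *population* is a finite set $V$ in which each object carries a *coin* and a *symbol*. The symbol lies in $\{0,1,\bot\}$. The coin lies in a finite set $[D]\times\Xi$, and all coin values are equally frequent in $V$. Our reductions add components to $\Xi$.

**Definition 3 (Verifier).** A *$k$-verifier of length $\ell$ with $R$ queries* has access to an oracle, which assigns a string $y_e\in\{0,1\}^\ell$ to every $e\in V^k$. It draws $k+1$ independent uniform objects. Its $h$-th query arranges them in a fixed order $(e_h,v_h)$, with $e_h\in V^k$, and reads the bit $y_{e_h}(p_h)$. The position $p_h=p_h(e_h,v_h)$ depends only on the coins. The decision depends only on the coins, the symbols and the bits read. We write $\mathrm{rej}(V)$ for the least rejection probability over all oracles.

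The *basic verifier* has $k=0$ and length $D$. It draws one object, with first coin component $p\in[D]$ and symbol $c$. It accepts if $c=\bot$ or $y(p)=c$. If $\mu$ is the law of $(p,c)$, its least rejection probability is
$$\rho(V)=\sum_p\min\{\mu(p,0),\mu(p,1)\}.$$

The first reduction adapts the Merlin–Arthur protocol of Aaronson and Wigderson [21].

**Lemma 4 (Square roots).** *There is an absolute $c_0\in(0,1)$ with the following property. Every $k$-verifier of length $\ell^2$ with $R$ queries yields a $(k+1)$-verifier of length $O(R\ell\,\mathrm{polylog}\,\ell)$ with $O(R)$ queries, such that on every population*
$$c_0\,\mathrm{rej}(V)\le\mathrm{rej}'(V)\le\mathrm{rej}(V).$$

*Proof.* View $y_e$ as an $\ell\times\ell$ matrix, and take $\mathrm{Enc}$ from Fact 1. Add two coin components: a position $u(v)\in[m]$, and randomness for the tests of Fact 2 with $\delta=\delta_0/4$.

Write $p_h(e,v)=(\alpha,\beta)$. The new string at $(e,v)$ has the following parts, listed with their intended values:

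- a *column*, with intended value $\big(\mathrm{Enc}(y_e(\alpha',\cdot))_{u(v)}\big)_{\alpha'\in[\ell]}$;
- for each $h$, a *claim* $c_h$, with intended value $y_e(\alpha,\beta)$;
- for each $h$, a *word* $w_h$, with intended value $\mathrm{Enc}(y_e(\alpha,\cdot))$;
- for each $h$, a proof that $w_h\in\{\mathrm{Enc}(z):z_\beta=c_h\}$.

Membership in the last set is decided by a circuit of size $O(\ell)$, because the code is systematic.

The new verifier draws the old objects and one more object $v'$. It runs the old verifier with the claims as answers. For every $h$ it also makes two checks.

1. It runs the proximity test on the word and proof at $(e_h,v_h)$, using the coin of $v'$. It reads the bits needed for both values of the claim, so the positions depend only on coins.
2. It compares bit $u(v')$ of that word with entry $\alpha$ of the column at $(e_h,v')$.

It accepts if everything passes. The intended values always pass both checks, so $\mathrm{rej}'\le\mathrm{rej}$.

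Conversely, fix a new oracle. Define $\omega_{e,\alpha}\in[0,1]^m$ by letting $\omega_{e,\alpha}(u)$ be the mean of entry $\alpha$ of the column at $(e,v')$, over the objects $v'$ with $u(v')=u$. Let $y_e(\alpha,\cdot)$ be a message whose codeword is nearest to $\omega_{e,\alpha}$ in normalized $\ell_1$ distance. Every other codeword is at distance at least $\delta_0/2$ from $\omega_{e,\alpha}$.

Condition on the old objects, and suppose that some claim disagrees with $y$. All codewords consistent with that claim are then at distance at least $\delta_0/2$ from $\omega_{e,\alpha}$. So its word is either $\delta_0/4$-far from all these codewords, or $\delta_0/4$-far from $\omega_{e,\alpha}$. In the first case check 1 fails with constant probability. In the second case check 2 fails with probability at least $\delta_0/4$.

If instead all claims agree with $y$, the new verifier rejects whenever the old one rejects $y$. This proves the lower bound. ∎

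The second reduction trades length for accuracy. It uses a weighted form of the majority random access code [22].

**Lemma 5 (Constant alphabet).** *Take a $k$-verifier of length $\ell$ with $R$ queries, and let $\eta\in(0,1)$. After one coin component is added, every population carries a $(k+2,k+1,2^{R+1})$-instance such that*
$$\big|\mathrm{OPT}(V)-(A-B\,\mathrm{rej}(V))\big|\le B\eta+\frac{(k+2)^2}{N},\qquad B=\frac{\eta^3}{20R^4\sqrt\ell}.$$
*The number $A$ does not depend on $V$, and $W_v$ is a fixed function of the coins and symbols of $v$.*

*Proof.* We identify bits with signs. Put $\tau=\eta/R^2$ and $\kappa=\tau\eta/2$.

Let $g$ be a standard Gaussian, and let $c_g=\mathbf E|g|\ge1/2$. Clip $g$ at $\pm4/\kappa$ and average it over sufficiently fine intervals of equal probability. This gives a centered variable that is bounded by $4/\kappa$ and within $\kappa$ of $g$ in $L^2$. The new coin component specifies a vector $w(v)\in\mathbb R^\ell$ of independent copies of this variable. For every $m\in\mathbb R^\ell$,
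$$\big|\,\mathbf E|\langle m,w\rangle|-c_g\|m\|_2\big|\le\kappa\|m\|_2.\tag{8}$$

For $e\in V^k$, let $\nu_e$ be the law of $p_h(e,v)$ for uniform $h\in[R]$ and $v\in V$. Set
$$\omega_e(p)=(1+\ell\nu_e(p))^{-1/2},\qquad b_e=\|\nu_e\omega_e\|_2\le\ell^{-1/2}.$$
These depend only on the coins of $e$, so $b=\mathbf E_eb_e$ does not depend on the population.

The label of $(e,v)$ consists of $R$ claims $c_h(e,v)$ and one vote $t(e,v)$, all of them signs. Draw the verifier's objects and one more independent object $v'$. Define
$$Y=\frac{\tau}{\sqrt\ell}\,\mathbf 1[\text{the claims are accepted}]+\frac1R\sum_{h}\omega_{e_h}(p_h)\,c_h(e_h,v_h)\,t(e_h,v')\,w_{p_h}(v').$$

Let $\bar c_e(p)$ be the mean of $c_h(e,v)$ over the pairs $(h,v)$ with $p_h(e,v)=p$, and let $m_e=\nu_e\omega_e\bar c_e$. The second term of $Y$ has expectation
$$\mathbf E_e\,\mathbf E_{v'}\,t(e,v')\langle m_e,w(v')\rangle.$$
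The best votes make this $\mathbf E_e\mathbf E_w|\langle m_e,w\rangle|$. If the claims follow an optimal oracle, then $\|m_e\|_2=b_e$. By (8),
$$\max\mathbf EY\ge c_gb+\ell^{-1/2}\big(\tau(1-\mathrm{rej}(V))-\kappa\big).\tag{9}$$

For arbitrary labels, define an oracle by $y_e(p)=\mathrm{sign}\,\bar c_e(p)$, breaking ties arbitrarily. The fraction of claims at $e$ that disagree with it is $\delta_e=\frac12\sum_p\nu_e(p)(1-|\bar c_e(p)|)$. Since $\sum_p\omega_e(p)^{-2}=2\ell$, Cauchy–Schwarz gives
$$b_e^2-\|m_e\|_2^2\ge\sum_p\nu_e(p)^2\omega_e(p)^2(1-|\bar c_e(p)|)^2\ge\frac{2\delta_e^2}{\ell}.$$
As $\|m_e\|_2\le b_e\le\ell^{-1/2}$, it follows that $\|m_e\|_2\le b_e-\delta_e^2/\sqrt\ell$.

Let $\delta=\mathbf E_e\delta_e$. The claims are accepted with probability at most $1-\mathrm{rej}(V)+R\delta$. By (8) and Jensen's inequality,
$$\mathbf EY\le c_gb+\ell^{-1/2}\big(\tau(1-\mathrm{rej}(V))+\tau R\delta-\delta^2/2+\kappa\big).\tag{10}$$
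Here $\tau R\delta-\delta^2/2\le\tau^2R^2/2=\tau\eta/2$. By (9) and (10), $\max\mathbf EY$ is therefore within $\tau\eta/\sqrt\ell$ of $c_gb+\tau(1-\mathrm{rej}(V))/\sqrt\ell$.

Since $|Y|\le5/\kappa$, the payoff $W=\frac12+\kappa Y/10$ lies in $[0,1]$. It gives the stated value of $B$. Averaging over distinct objects instead of independent ones changes every value by at most $(k+2)^2/N$. ∎

It remains to find hard populations for the basic verifier. We match moments, as in lower bounds for support size [23].

**Lemma 6 (Hard populations).** *Let $\gamma\in(0,1/4]$ be rational, $d=\lceil\log_2D\rceil+7$ and $\rho_*=\gamma/(2d^2)$. For every $\Xi$ there are two random populations of the same, arbitrarily large, size with the following properties. In the first, $\rho(V)=\rho_*$ always. In the second, $\rho(V)\le80\gamma\rho_*$ with probability at least $0.95$. The coins and symbols of $n\le D$ random objects have laws within total variation $0.02$ in the two cases.*

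*Proof.* Let $L_0,\dots,L_d$ be the Lagrange basis polynomials for the nodes $0^2,1^2,\dots,d^2$, evaluated at $\gamma$. Then $L_0>0$. For $j\ge1$ we have $\prod_{i\ne j}|j^2-i^2|=(d-j)!\,(d+j)!/2$, and so
$$|L_j|\le\frac{2\gamma\,(d!)^2}{j^2(d-j)!\,(d+j)!}\le\frac{2\gamma}{j^2}.$$
Thus $\sum_{j\ge1}|L_j|\le4\gamma$.

Write $[u]$ for the unit mass at $u$, and $L_j^\pm$ for the positive and negative parts of $L_j$. By interpolation, the measures
$$[\gamma]+\sum_{j\ge1}L_j^-[j^2]\qquad\text{and}\qquad L_0[0]+\sum_{j\ge1}L_j^+[j^2]$$
have the same moments of orders $0,\dots,d$. Their common mass is at least $1$. Normalize them to probability laws. Under the first, $U\ge\gamma$ always. Under the second, $\Pr[U\ne0]\le4\gamma$.

Draw $U_1,\dots,U_D$ independently from one of these laws, and set
$$\mu(p,0)=\frac{\gamma}{2d^2D},\qquad\mu(p,1)=\frac{U_p}{2d^2D},\qquad\mu(p,\bot)=\frac1D-\mu(p,0)-\mu(p,1).$$
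All possible weights have a common denominator. So they are realized exactly by populations of a common, arbitrarily large size, with the other coin components uniform and independent of $(p,c)$. We have
$$\rho(V)=\frac1{2d^2D}\sum_p\min\{\gamma,U_p\}.$$
This equals $\rho_*$ in the first case. In the second case its mean is at most $4\gamma\rho_*$, and Markov's inequality applies.

In a sample with replacement, the positions $p$ are uniform and independent of the $U_p$. Condition on them. If no position occurs more than $d$ times, the probability of any sequence of symbols is a product of expectations of polynomials of degree at most $d$ in the $U_p$. It is therefore the same in both cases. Some position occurs more than $d$ times with probability at most $D/(d+1)!<0.01$. Sampling without replacement changes each law by at most $n^2/N$. ∎

We can now prove the theorem. Fix a rational $\gamma$ with $0<80\gamma\le c_0^s/2$, and put
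$$\Gamma=c_0^s\rho_*/2=\Theta_s(\log^{-2}D).$$
Apply Lemma 4 to the basic verifier $k\le s$ times, padding each length to a square. This gives a $k$-verifier of length $D^{1/2^k}\mathrm{polylog}\,D$ with $O_s(1)$ queries. On the first population of Lemma 6 it has $\mathrm{rej}\ge2\Gamma$. On the second it has $\mathrm{rej}\le\Gamma$ with probability at least $0.95$.

For (a), take $k=s-1$ and apply Lemma 5 with $\eta=\Gamma/4$. We obtain $(s+1,s,q_s)$-instances. For large $N$, the optima in the two cases lie on opposite sides of a fixed interval of length at least
$$B\Gamma/4\ \ge\ D^{-1/2^s}/\mathrm{polylog}\,D.$$
This exceeds $2\varepsilon$ for $D=\lceil\varepsilon^{-2^s}/\log^C(1/\varepsilon)\rceil$, if $C$ is large enough and $\varepsilon$ is small.

For (b), take $k=s$. Use the oracle strings as labels and acceptance as the payoff. For $D=\lceil(\log q)^{2^s}/(\log\log q)^C\rceil$ the strings have at most $\log_2q$ bits. The optima are separated by at least $\Gamma/2$, which exceeds $2(\log\log q)^{-3}$ for large $q$.

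In both parts, name the objects by a random permutation. What an estimator sees is then determined by the sampled coins and symbols and by independent randomness. Suppose an accurate estimator used $n\le D$ samples. Its output would exceed the midpoint of the gap with probability at most $1/3$ in the first case, and at least $0.95\cdot2/3$ in the second. This contradicts Lemma 6. ∎

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

[2] X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

[3] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[4] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

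[5] L. Lovász and K. Vesztergombi. Non-deterministic graph property testing. *Combinatorics, Probability and Computing*, 2013.

[6] L. Gishboliner and A. Shapira. Deterministic vs non-deterministic graph property testing. *Israel Journal of Mathematics*, 2014.

[7] M. Karpinski and R. Markó. Complexity of nondeterministic graph parameter testing. arXiv:1408.3590, 2014.

[8] M. Karpinski and R. Markó. Explicit bounds for nondeterministically testable hypergraph parameters. arXiv:1509.03046, 2015.

[9] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM Journal on Computing*, 2007.

[10] L. Gishboliner, N. Kushnir and A. Shapira. Testing versus estimation of graph properties, revisited. *RANDOM*, 2023.

[11] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 1996.

[12] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 2008.

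[13] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[16] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[17] Y. Ishigami. A simple regularization of hypergraphs. arXiv preprint, 2006.

[18] F. Solera and A. Palazzi. A statistical test for joint distributions equivalence. arXiv:1607.07270, 2016.

[19] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[20] A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[21] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.

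[22] A. Ambainis, D. Leung, L. Mančinska and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

[23] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
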